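\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\txi}{\widetilde{\xi}_0}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\widetilde{\varepsilon}}
\newcommand{\gap}{r^{\rm real}(t)-r^{\rm comp}(t)}

\begin{document}
\begin{center}
{\Large\bf Sharp Residual Bounds for the Gohberg--Semencul Formula,\\[2pt]
with Application to the Toeplitz Matrix Exponential}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
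We sharpen the analysis in [T. Feng, G. Wu, and Y. Wei, {\it Inexact shift-and-invert Arnoldi for Toeplitz matrix exponential}, arXiv:1503.04886]. In that method, two systems with a Toeplitz matrix $T=I+\gamma A$ are solved approximately, and the Gohberg--Semencul formula turns the solutions into an approximate inverse $X$. We prove three results, all in exact arithmetic. First, we bound $I-TX$ using only the two computed solutions and their residuals. The bounds hold for every Toeplitz matrix whenever $X$ is defined, and contain neither $\|T\|$ nor $\|T^{-1}\|$. For a given residual tolerance, this saves a full factor of the condition number over the earlier analysis. Second, we show that the bounds are attained within a factor $\pi$ for \emph{every} Toeplitz matrix of order at least three to which the formula applies. We obtain a forward error bound that is optimal in the same sense, within a factor $4$. Third, let the numerical range of $A$ lie in a sector of half-angle less than $\pi/2$, and let $\|I-TX\|_2$ be below a threshold of order $1/(1+\ln\|T\|_2)$. We prove that the inexact solves then contribute $O(\|I-TX\|_2)$ to the residual and to the error of the computed exponential, uniformly in the order, the norm of $A$, and the number of Arnoldi steps. This gives a stopping criterion with a proof in place of the earlier heuristic one.

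\medskip\noindent
{\bf Keywords:} Toeplitz matrix, Gohberg--Semencul formula, Residual bound, Matrix exponential, Shift-and-invert Arnoldi, Numerical range.
\end{abstract}

\section{Introduction}

Discretizing a translation invariant evolution equation on a uniform grid, as in option pricing or fractional diffusion, leads to the problem of computing
\begin{equation}\label{problem}
f(t)=\exp(-tA)v,\qquad t>0,
\end{equation}
for a large $n\times n$ Toeplitz matrix $A$. When $\|A\|$ is large, it pays to build a Krylov subspace from the inverse of $T=I+\gamma A$, with $\gamma>0$ \cite{MN,EH}. Lee, Pang and Sun \cite{LPS} apply this inverse by the Gohberg--Semencul formula (GSF) \cite{GS}. Only two Toeplitz systems then have to be solved, and each later product costs $O(n\log n)$ operations. If the two systems are solved iteratively, the formula returns a matrix $X\approx T^{-1}$, and one must decide when to stop the iterations.

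Gutknecht and Hochbruck \cite{GH} bounded $T^{-1}-X$ by the errors in the two solutions. The stability of this and related formulas was studied further in \cite{Heinig,WNCL}, and for generalized inverses in \cite{XW}. The work closest to ours is that of Feng, Wu and Wei \cite{FWW}. They proved a bound on $T^{-1}-X$ with no explicit dependence on $n$, and deduced a first-order bound on the gap between the true and the computed residual of (\ref{problem}). The latter bound contains $\|T\|_2$, the number of steps, and the norm of the inverse of the projected matrix. It also requires the errors in the two solutions, whereas a solver only sees residuals. Their practical stopping rule is therefore heuristic. General inexact Krylov analyses, such as \cite{EH,PS}, prescribe an accuracy for each matrix-vector product, and do not address how the GSF propagates the two initial residuals.

This paper determines that propagation up to an absolute constant. Theorem \ref{thm:res} bounds $I-TX$ directly by the two residuals, with no condition number and no smallness assumption. We know of no earlier bound of this kind that is free of both $\|T\|$ and $\|T^{-1}\|$. Theorem \ref{thm:fwd} gives a forward error bound that is always at most half of the absolute bound in \cite{FWW}, and can be smaller by a factor of order $\sqrt n$ or more. Theorem \ref{thm:sharp} shows that, for $n\ge3$, both results are optimal up to a constant for each individual matrix to which the GSF applies. For sectorial $A$ and sufficiently small $I-TX$, Theorem \ref{thm:exp} then bounds both the residual gap and the error of the exponential. In that theorem $\|T\|_2$ occurs only through its logarithm, in the quantity that must be small.

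Section 2 recalls the method and the estimates of \cite{FWW}. Section 3 contains the new results and the algorithm. Section 4 compares the old and new bounds on three families of matrices.

\section{The inexact shift-and-invert Arnoldi method}

We work over $\C$ and do not model rounding errors. Entries are numbered from $0$, and a vector entry whose index is out of range is zero. The columns of the identity are $e_0,e_1,\ldots$, and $J$ is the reversal matrix. For $a\in\C^n$ put
$$
a(z)=\sum_k a_kz^k,\qquad \|a\|_\TT=\max_{|z|=1}|a(z)|.
$$
With $*$ denoting convolution, we have
\begin{equation}\label{conv}
\|a\|_2\le\|a\|_\TT\le\|a\|_1\le\sqrt n\,\|a\|_2,\qquad
\|a*b\|_2\le\|a\|_2\|b\|_\TT .
\end{equation}

Let $T=(t_{i-j})$ be a Toeplitz matrix of order $n\ge2$. For $a,b\in\C^n$, define the $n\times n$ matrix
\begin{equation}\label{B}
B(a,b)_{ij}=\sum_{k\ge0}\big(a_{i-k}b_{n-1-j+k}-b_{i-1-k}a_{n-j+k}\big).
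\end{equation}
It is bilinear in $(a,b)$ and is a difference of two products of triangular Toeplitz matrices. The GSF \cite{GS} states that if
\begin{equation}\label{systems}
Tx=e_0,\qquad Ty=e_{n-1},
\end{equation}
and $\xi_0:=x_0\ne0$, then $T$ is nonsingular and $T^{-1}=B(x,y)/\xi_0$. Given any $\tx,\ty\in\C^n$ with $\txi:=\tx_0\neq0$, we write
\begin{equation}\label{X}
X=\frac{B(\tx,\ty)}{\txi},\qquad r=e_0-T\tx,\qquad s=e_{n-1}-T\ty,\qquad R=I-TX .
\end{equation}

Now let $T=I+\gamma A$ with $\gamma>0$, and let $\beta=\|v\|_2>0$. The inexact method uses the same $X$ in every step, so it is the exact Arnoldi process for $X$:
\begin{equation}\label{arnoldi}
XV_m=V_mH_m+z_me_{m-1}^{\rm T},\qquad V_m^*V_m=I,\quad V_m^*z_m=0,\quad V_me_0=v/\beta .
\end{equation}
Here and below, $m$ is any step up to the termination of the process. If $H_m$ is nonsingular, the approximation to (\ref{problem}) is
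$$
f_m(t)=V_mu_m(t),\qquad u_m(t)=\exp\big(-\tau(H_m^{-1}-I)\big)\beta e_0,\qquad \tau=t/\gamma .
$$
Following \cite{BGH,FWW}, its true and computed residuals are
$$
r^{\rm real}(t)=-Af_m(t)-f_m'(t),\qquad
r^{\rm comp}(t)=\gamma^{-1}\big(e_{m-1}^{\rm T}H_m^{-1}u_m(t)\big)Tz_m .
$$

We record the results to be improved. Put $\teps=|1-\xi_0/\txi|$ and suppose that
\begin{equation}\label{hyp}
\|\tx-x\|_1\le\eps\|x\|_1,\qquad \|\ty-y\|_1\le\eps\|y\|_1 .
\end{equation}
Theorems 3.1 and 3.2 of \cite{FWW} give
\begin{equation}\label{old1}
\|T^{-1}-X\|_p\le2\big[(1+\eps)^2(1+\teps)-1\big]\frac{\|x\|_1\|y\|_1}{|\xi_0|},\qquad p=1,2 .
\end{equation}
Theorem 3.3 of \cite{FWW} expresses the estimate, valid to first order when $\teps\le\eps$,
\begin{equation}\label{old2}
\|\gap\|_2\lesssim\frac{6\sqrt m}{\gamma}\,\frac{\|T\|_2\|x\|_1\|y\|_1}{|\xi_0|}\,\|H_m^{-1}\|_2\|u_m(t)\|_2\,\eps .
\end{equation}
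The rule suggested there, for moderate $\kappa_1^{GSF}(T)=\|T\|_1\|x\|_1\|y\|_1/|\xi_0|$, is
\begin{equation}\label{old3}
\|r\|_2,\ \|s\|_2\le\frac{\gamma\cdot tol}{6\sqrt m\,\max\{\|Te_0\|_2,\|T^{\rm T}e_0\|_2\}},
\end{equation}
where $tol$ is the tolerance for the residual of (\ref{problem}).

\section{Sharp bounds and a certified inexact algorithm}

We first study the GSF for an arbitrary Toeplitz matrix, and then apply the results to the exponential.

\subsection{Residual stability of the Gohberg--Semencul formula}

The matrix $B(a,b)$ is a Toeplitz Bezoutian. Part (i) of the next lemma is classical; see \cite{Trench,HR}. We include the proof because we need the recurrence across the boundary of the matrix.

\begin{lemma}\label{lem:B}
Let $a,b\in\C^n$, and extend $B=B(a,b)$ by zero to all integer indices.
\begin{itemize}
\item[\rm(i)] We have $Be_{n-1}=a_0b$, $JB^{\rm T}J=B$, and
\begin{equation}\label{recB}
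B_{ij}-B_{i-1,j-1}=a_ib_{n-1-j}-b_{i-1}a_{n-j}\qquad\text{for all }i,j\in\mathbb Z .
\end{equation}
\item[\rm(ii)] We have $\|B\|_p\le\|a\|_1\|b\|_1$ for $1\le p\le\infty$, and
$$\|B\|_2\le\min\{\|a\|_1\|b\|_\TT,\ \|a\|_\TT\|b\|_1\}.$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $D_{ij}$ be the right side of (\ref{recB}). It vanishes unless $0\le i,j\le n$. Its sum along any diagonal is zero, since both terms sum to the same entry of $a*b$. Hence
$$
\sum_{k\ge0}D_{i-k,j-k}=-\sum_{k\ge1}D_{i+k,j+k}.
$$
The left side vanishes if $\min\{i,j\}<0$, and the right side vanishes if $\max\{i,j\}\ge n$. By (\ref{B}), both sides therefore equal $B_{ij}$ for all $i,j$, which proves (\ref{recB}). Taking $j=n$ in (\ref{recB}) gives $Be_{n-1}=a_0b$. The relation $D_{n-j,n-i}=-D_{ij}$ exchanges the two sums and gives $B_{n-1-j,n-1-i}=B_{ij}$.

For (ii), let $[\,\cdot\,]$ be $1$ if the enclosed statement holds and $0$ otherwise. Collecting terms in (\ref{B}) gives
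\begin{equation}\label{expand}
\begin{split}
B_{ij}&=\sum_l a_l\,b_{n-1-l+i-j}\big([i\ge l]-[j\ge n-l]\big)\\
&=\sum_l b_l\,a_{n-1-l+i-j}\big([j\ge n-1-l]-[i>l]\big).
\end{split}
\end{equation}
The matrix multiplying $a_l$ in the first line is $\frac12(\Sigma C-C\Sigma')$, where $C=(b_{n-1-l+i-j})$ and $\Sigma,\Sigma'$ are diagonal with entries $\pm1$. As $C$ is a section of the operator of convolution with $b$, we have $\|C\|_p\le\|b\|_1$ and $\|C\|_2\le\|b\|_\TT$. Now sum over $l$, and treat the second line in the same way.
\end{proof}

It is well known that $I-TX$ has low displacement rank; this underlies Newton's iteration for structured matrices \cite{Pan}. The point of the following proof is that, for the GSF, the entries of $T$ can be eliminated from $I-TX$ altogether.

\begin{theorem}\label{thm:res}
Let $T$ be any Toeplitz matrix, and let $\tx,\ty\in\C^n$ be arbitrary with $\txi\neq0$. In the notation {\rm(\ref{X})}, we have $I-XT=JR^{\rm T}J$ and
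\begin{align}
\|R\|_p&\le\rho_1:=\frac{\|r\|_1\|\ty\|_1+\|s\|_1\|\tx\|_1}{|\txi|},\qquad 1\le p\le\infty,\label{rho1}\\
\|R\|_2\le\|R\|_F&\le\rho_2:=\sqrt n\;\frac{\|r\|_2\|\ty\|_\TT+\|s\|_2\|\tx\|_\TT}{|\txi|}.\label{rho2}
\end{align}
If $T$ is nonsingular, then $\|T^{-1}-X\|_p/\|T^{-1}\|_p$ is at most $\rho_1$ for every $p$, and at most $\rho_2$ for $p=2$.
\end{theorem}

\begin{proof}
Since $JT^{\rm T}J=T$ and $JX^{\rm T}J=X$, we have $JR^{\rm T}J=I-XT$. The last assertion will follow from $T^{-1}-X=T^{-1}R$.

Put $B=B(\tx,\ty)$ and $N=\txi R=\txi I-TB$, and extend $N$ by zero columns. For $1\le i\le n-1$ and all $j$, (\ref{recB}) gives
$$
(TB)_{ij}-(TB)_{i-1,j-1}=\sum_{l=0}^nt_{i-l}(B_{lj}-B_{l-1,j-1})
=(T\tx)_i\,\ty_{n-1-j}-(T\ty)_{i-1}\,\tx_{n-j}.
$$
For these $i$ we have $(T\tx)_i=-r_i$ and $(T\ty)_{i-1}=-s_{i-1}$. Therefore
\begin{equation}\label{recN}
N_{ij}-N_{i-1,j-1}=r_i\,\ty_{n-1-j}-s_{i-1}\,\tx_{n-j},\qquad 1\le i\le n-1,\quad j\in\mathbb Z .
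\end{equation}
Also, $Be_{n-1}=\txi\ty$ gives $N_{n-1,n-1}=\txi s_{n-1}$.

Fix $0\le i,j\le n-1$ and put $\nu=n-1+i-j$. If $j<i$, sum (\ref{recN}) along the diagonal starting from row $0$, and use $N_{0,j-i}=0$ and $\ty_\nu=0$. If $j\ge i$, sum backwards from row $n-1$, and use $N_{n-1,n-1+j-i}=s_{n-1}\tx_{i-j}$. We obtain
\begin{equation}\label{N}
N_{ij}=\begin{cases}
\displaystyle\phantom{-}\sum_{k\le i}r_k\,\ty_{\nu-k}-\sum_{k<i}s_k\,\tx_{\nu-k},& j<i,\\[12pt]
\displaystyle-\sum_{k>i}r_k\,\ty_{\nu-k}+\sum_{k\ge i}s_k\,\tx_{\nu-k},& j\ge i.
\end{cases}
\end{equation}
Thus $|N_{ij}|\le(|r|*|\ty|+|s|*|\tx|)_\nu$. Along a row or a column, $\nu$ takes distinct values. So $\|N\|_1$ and $\|N\|_\infty$ are at most $|\txi|\rho_1$, and (\ref{rho1}) follows from $\|N\|_p\le\|N\|_1^{1/p}\|N\|_\infty^{1-1/p}$.

For (\ref{rho2}), fix a row $i$ and write $r=r'+r''$, with $r'$ supported on $k\le i$ and $r''$ on $k>i$. By (\ref{N}), the contribution of $r$ to this row consists of entries of $r'*\ty$ and of $-r''*\ty$, each used at most once. By (\ref{conv}), its squared 2-norm is at most
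$$
(\|r'\|_2^2+\|r''\|_2^2)\|\ty\|_\TT^2=\|r\|_2^2\|\ty\|_\TT^2 .
$$
The same argument applies to $s$. Each of the $n$ rows of $N$ therefore has 2-norm at most $\|r\|_2\|\ty\|_\TT+\|s\|_2\|\tx\|_\TT$.
\end{proof}

When the errors in the two solutions are known, the following estimate replaces (\ref{old1}).

\begin{theorem}\label{thm:fwd}
Let $T$ be a nonsingular Toeplitz matrix, and let $\xi_0\txi\ne0$ and $1\le p\le\infty$. Write $\|\cdot\|_\star$ for $\|\cdot\|_\TT$ if $p=2$, and for $\|\cdot\|_1$ otherwise. Then
\begin{equation}\label{fwd}
\|T^{-1}-X\|_p\le\teps\,\|T^{-1}\|_p+\frac{\|\tx-x\|_1\|y\|_\star+\|\tx\|_\star\|\ty-y\|_1}{|\txi|}.
\end{equation}
Under {\rm(\ref{hyp})}, the right side is at most half of the right side of {\rm(\ref{old1})}.
\end{theorem}

\begin{proof}
By bilinearity,
$$
X-T^{-1}=\Big(\frac{\xi_0}{\txi}-1\Big)T^{-1}+\frac{B(\tx-x,y)+B(\tx,\ty-y)}{\txi},
$$
and Lemma \ref{lem:B}(ii) gives (\ref{fwd}). Put $c=\|x\|_1\|y\|_1/|\xi_0|$. The same lemma gives $\|T^{-1}\|_p\le c$. Since $|\xi_0/\txi|\le1+\teps$, under (\ref{hyp}) the right side of (\ref{fwd}) is at most
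$$
\big[\teps+(1+\teps)(2\eps+\eps^2)\big]c=\big[(1+\eps)^2(1+\teps)-1\big]c .\qedhere
$$
\end{proof}

We next show that these bounds are nearly attained for every matrix.

\begin{theorem}\label{thm:sharp}
Let $n\ge3$, and let $T$ be any nonsingular Toeplitz matrix with $\xi_0\ne0$. Choose either system in {\rm(\ref{systems})}, and let the other be solved exactly. For each statement below there is a nonzero $d\in\C^n$ such that the statement holds whenever the error in the chosen solution is a multiple of $d$ and $\txi\neq0$.
\begin{itemize}
\item[\rm(a)] $\|R\|_2\ge\rho_2/\pi$.
\item[\rm(b)] $\|R\|_\infty=\|I-XT\|_1\ge\rho_1/2$.
\item[\rm(c)] For a prescribed $p\in\{1,2\}$, we have $\teps=0$, and the left side of {\rm(\ref{fwd})} is at least a quarter of the right side.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\zeta$ on the unit circle so that $|y(\zeta)|=\|y\|_\TT$ if $x$ is perturbed, and $|x(\zeta)|=\|x\|_\TT$ if $y$ is perturbed. Let $g_j=\zeta^{n-1-j}$ for $0\le j\le n-1$. Since $T$ is nonsingular, we may prescribe the residual in place of the error.

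(a) Let $K$ be the $(n-1)\times n$ matrix that maps $w$ to $(w_i-\bar\zeta w_{i-1})_{i=1}^{n-1}$. Multiplying (\ref{recN}) by $\zeta^{n-1-j}$ and summing over $j\in\mathbb Z$ gives
$$
KNg=\big(r_i\,\ty(\zeta)-\bar\zeta s_{i-1}\,\tx(\zeta)\big)_{i=1}^{n-1}.
$$
The matrix $KK^*$ is unitarily similar to ${\rm tridiag}(-1,2,-1)$ of order $n-1$, whose least eigenvalue is $4\sin^2(\pi/(2n))$. So there is a unit vector $q$ with $\|K^*q\|_2\le\pi/n$. For $r=\eta\,[0,q^{\rm T}]^{\rm T}$ and $s=0$ we get
$$
\|r\|_2\|y\|_\TT=|q^*KNg|\le\frac{\pi}{\sqrt n}\|N\|_2,
$$
which is (a). For the other system take $r=0$ and $s=\eta\,[q^{\rm T},0]^{\rm T}$.

(b) We use (\ref{N}). If $r=0$ and $s=\eta e_0$, then row $0$ of $N$ has 1-norm $|\eta|\|x\|_1$. If $r=\eta e_{n-1}$ and $s=0$, then row $n-1$ has 1-norm $|\eta|(\|y\|_1-|y_0|)$, and $N_{00}=-\eta y_0$. In this case $\|N\|_\infty\ge|\eta|\|y\|_1/2$.

(c) We take $d$ with $d_0=0$. Then $\teps=0$, and an error $\eta d$ makes $X-T^{-1}$ equal to $\eta B(d,y)/\xi_0$ or $\eta B(x,d)/\xi_0$.

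For $p=2$, let $w_i=\bar\zeta^{\,i}$ for $1\le i\le n-2$ and $w_i=0$ otherwise, and put $d_i=w_i-\bar\zeta w_{i-1}$. Then $\|d\|_1=2$ and $d(\zeta)=0$. By (\ref{recB}), $B=B(a,b)$ satisfies
$$
(Bg)_i-\bar\zeta(Bg)_{i-1}=a_i\,b(\zeta)-\bar\zeta b_{i-1}\,a(\zeta)\qquad\text{for all }i .
$$
Hence $(B(d,y)g)_i=y(\zeta)w_i$ and $(B(x,d)g)_i=-\bar\zeta x(\zeta)w_{i-1}$. The claim follows because $\|w\|_2/\|g\|_2=\sqrt{(n-2)/n}\ge\frac12=\frac14\|d\|_1$.

For $p=1$, note that $\|B\|_1=\|B\|_\infty$ by Lemma \ref{lem:B}(i), and use (\ref{expand}). Column $0$ of $B(x,e_{n-1})$ is $x$. Row $1$ of $B(e_1,y)$ has 1-norm $\|y\|_1-|y_0|$, and $B(e_{n-1},y)_{11}=-y_0$. So $d=e_1$ or $d=e_{n-1}$ works.
\end{proof}

\begin{definition}
For a nonsingular Toeplitz matrix with $\xi_0\ne0$, the \emph{residual GSF condition numbers} are
$$
\mu_1(T)=\frac{\max\{\|x\|_1,\|y\|_1\}}{|\xi_0|},\qquad
\mu_2(T)=\sqrt n\;\frac{\max\{\|x\|_\TT,\|y\|_\TT\}}{|\xi_0|}.
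$$
\end{definition}

Since $\tx\to x$ and $\ty\to y$ as $(r,s)\to0$, Theorems \ref{thm:res} and \ref{thm:sharp} justify the name.

\begin{Cor}\label{cor:mu}
Under the assumptions of Theorem \ref{thm:sharp},
$$
\frac{\mu_1}{2}\le\limsup_{(r,s)\to0}\frac{\|R\|_\infty}{\|r\|_1+\|s\|_1}\le\mu_1,\qquad
\frac{\mu_2}{\pi}\le\limsup_{(r,s)\to0}\frac{\|R\|_2}{\|r\|_2+\|s\|_2}\le\mu_2 .
$$
\end{Cor}

\begin{rem}\label{rem:compare}
Suppose a solver guarantees $\|r\|_1,\|s\|_1\le\eta$. The best value this guarantees in (\ref{hyp}) is $\eps=\|T^{-1}\|_1\eta/\min\{\|x\|_1,\|y\|_1\}$. The bound on $\|R\|_1$ obtained from (\ref{old1}) and $R=T(T^{-1}-X)$ is then at least $4\kappa_1(T)\mu_1\eta$, where $\kappa_1(T)=\|T\|_1\|T^{-1}\|_1$. Theorem \ref{thm:res} gives $2\mu_1\eta+O(\eta^2)$, so the whole factor $\kappa_1(T)$ is removed. If only (\ref{hyp}) is known, we still have $\rho_1\le2\eps(1+\eps)(1+\teps)\kappa_1^{GSF}(T)$.
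\end{rem}

\subsection{From the residuals of the Toeplitz systems to the residual and error of the exponential}

Let $T=I+\gamma A$, and suppose that $H_m$ is nonsingular. By definition, $\gamma r^{\rm real}=V_mH_m^{-1}u_m-TV_mu_m$. Multiplying (\ref{arnoldi}) by $T$ on the left and by $H_m^{-1}u_m$ on the right gives $(I-R)V_mH_m^{-1}u_m=TV_mu_m+\gamma r^{\rm comp}$. Thus the gap identity of \cite{FWW} takes the form
\begin{equation}\label{gapid}
\gap=\gamma^{-1}RV_mH_m^{-1}u_m(t).
\end{equation}
For every Toeplitz matrix $A$, Theorem \ref{thm:res} now gives
\begin{equation}\label{gapgen}
\|\gap\|_2\le\gamma^{-1}\min\{\rho_1,\rho_2\}\,\|H_m^{-1}u_m(t)\|_2 .
\end{equation}
Using Theorem \ref{thm:fwd} in (\ref{gapid}) instead gives (\ref{old2}) with $6\sqrt m$ replaced by $3$.

It remains to control $H_m^{-1}$. Let $W(\cdot)$ denote the numerical range, and put $S_\theta=\{z:|\arg z|\le\theta\}\cup\{0\}$. We assume from now on that $A$ is \emph{sectorial}:
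\begin{equation}\label{sector}
W(A)\subset S_\theta,\qquad 0\le\theta<\pi/2 .
\end{equation}
This is the usual setting for the convergence theory of the exact method \cite{MN,LPS,XZ}. It implies that $T$ is nonsingular and that $\bar\xi_0=x^*Tx\ne0$.

The set $W(T^{-1})$ may come within about $1/\|T\|_2$ of the origin. An unstructured perturbation of that size can give $H_m$ a small negative eigenvalue, which makes $\exp(-\tau H_m^{-1})$ huge. The GSF is protected against this because its left and right residuals have the same 2-norm. The next lemma uses that fact. Fix any $\Lambda\ge\|T\|_2$, for instance $\Lambda=\sum_k|t_k|$, and put
$$
\ell=\frac{3+\frac12\ln\Lambda}{\cos^2\theta}.
$$

\begin{lemma}\label{lem:form}
Assume {\rm(\ref{sector})}. If $\|\Delta T^{-1}\|_2\le\omega$ and $\|T^{-1}\Delta\|_2\le\omega$, then
$$|w^*\Delta w|\le\omega\ell\,{\rm Re}(w^*Tw)\qquad\text{for all }w\in\C^n .$$
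\end{lemma}

\begin{proof}
Let $G=(T+T^*)/2$, $\|w\|_G^2=w^*Gw$, and $c=1/\cos\theta$. Then $I\preceq G\preceq\Lambda I$. Since $W(T)\subset S_\theta$, we can write $T=G^{1/2}(I+{\rm i}F)G^{1/2}$ with $F$ Hermitian and $\|F\|_2\le\tan\theta$. Consequently
\begin{equation}\label{CS}
|q^*Tw|\le c\|q\|_G\|w\|_G,\qquad \|Tw\|_2^2\le c^2\Lambda\|w\|_G^2 .
\end{equation}
For $\lambda>0$ put $P_\lambda=\lambda(\lambda I+T)^{-1}$ and $Q_\lambda=T(\lambda I+T)^{-1}$. Both are contractions, because $\|(\lambda I+T)z\|_2^2\ge\lambda^2\|z\|_2^2+\|Tz\|_2^2$.

We bound $q=Q_\lambda w$ in three ways. First, $\|q\|_2\le\|w\|_G$. Second, $(\lambda I+T)q=Tw$ and (\ref{CS}) give
$$
\lambda\|q\|_2^2+\|q\|_G^2\le c\|q\|_G\|w\|_G\le\|q\|_G^2+\tfrac14c^2\|w\|_G^2 .
$$
Third, $\lambda\|q\|_2=\|P_\lambda Tw\|_2\le\|Tw\|_2$. Together,
\begin{equation}\label{Q}
\|Q_\lambda w\|_2^2\le c^2\|w\|_G^2\,\min\Big\{1,\frac1{4\lambda},\frac{\Lambda}{\lambda^2}\Big\}.
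\end{equation}
The same bound holds for $Q_\lambda^*$, since $T^*$ satisfies the same hypotheses with the same $G$.

The matrix $P_\lambda\Delta P_\lambda$ tends to $0$ as $\lambda\to0$ and to $\Delta$ as $\lambda\to\infty$. From $P_\lambda'=Q_\lambda P_\lambda/\lambda$ and $P_\lambda=\lambda T^{-1}Q_\lambda$ we get
$$
\frac{d}{d\lambda}(P_\lambda\Delta P_\lambda)=Q_\lambda\big(P_\lambda\Delta T^{-1}+T^{-1}\Delta P_\lambda\big)Q_\lambda .
$$
Hence $|w^*\Delta w|\le2\omega\int_0^\infty\|Q_\lambda^*w\|_2\|Q_\lambda w\|_2\,d\lambda$. Splitting at $\lambda=1/4$ and $\lambda=4\Lambda$, the minimum in (\ref{Q}) has integral $\frac12+\frac14\ln(16\Lambda)$. The lemma follows because $1+\ln4<3$.
\end{proof}

\begin{rem}
For Hermitian $T$, the Heinz inequality gives the lemma with $1$ in place of $\ell$. For non-Hermitian $T$ that argument runs into Kato's square root problem, whose answer is negative in general \cite{McI}. The proof above is a truncated version of the resolvent estimates customary in that subject.
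\end{rem}

For $\sigma>0$ and $0\le\phi<\pi/2$, define
$$
E_k(\sigma,\phi)=\inf_{\deg\chi\le k}\ \sup_{\lambda\in S_\phi}\Big|e^{-\sigma\lambda}-\chi\Big(\frac1{1+\lambda}\Big)\Big|,
$$
where $\chi$ ranges over polynomials. This scalar quantity governs the exact method \cite{MN,EH}. Xue and Zhang \cite{XZ} have determined its geometric rate of decay when $\sigma/k$ is fixed in a suitable range.

\begin{theorem}\label{thm:exp}
Let $A$ be a Toeplitz matrix satisfying {\rm(\ref{sector})}, and let $\theta<\phi<\pi/2$. Let $\rho$ be an upper bound for $\|R\|_2$, such as $\min\{\rho_1,\rho_2\}$. Suppose that $\rho<1$ and that, with $\omega=\rho/(1-\rho)$,
$$
\delta:=\frac{\omega\ell}{\sin(\phi-\theta)}<1 .
$$
Then $H_m$ is nonsingular for every $v\ne0$ and every step $m$. For all $t>0$,
\begin{align}
\|\gap\|_2&\le\beta e^{\delta\tau}\rho\Big(\frac1\gamma+\frac1{t\cos\phi}\Big),\label{gapnew}\\
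\|f(t)-f_m(t)\|_2&\le\beta e^{\delta\tau}\Big[\omega\Big(\tau+\frac{2}{\cos\phi}\Big)+2(1+\sqrt2)\,E_{m-1}\big((1-\delta)\tau,\phi\big)\Big].\label{errnew}
\end{align}
In the opposite direction,
\begin{equation}\label{gaplow}
\sup_{t>0}\|\gap\|_2\ge\|Rv\|_2/\gamma .
\end{equation}
\end{theorem}

\begin{proof}
{\it Step 1: numerical ranges.} Since $\|R\|_2<1$, the matrix $X$ is nonsingular. Put $\tT=X^{-1}$, $\Delta=\tT-T$ and $R'=I-XT$. Then
\begin{equation}\label{Delta}
\Delta=R\tT,\qquad \Delta T^{-1}=R(I-R)^{-1},\qquad T^{-1}\Delta=(I-R')^{-1}R' .
\end{equation}
Theorem \ref{thm:res} gives $\|R'\|_2=\|R\|_2$, so Lemma \ref{lem:form} applies. For a unit vector $w$, let $\alpha=\gamma w^*Aw\in S_\theta$. Then $w^*\tT w-(1-\delta)=(\delta+\alpha)+w^*\Delta w$, and
$$
|w^*\Delta w|\le\delta\sin(\phi-\theta)(1+{\rm Re}\,\alpha)\le\sin(\phi-\theta)\,|\delta+\alpha| .
$$
For $z\in S_\theta$, the disc with center $z$ and radius $|z|\sin(\phi-\theta)$ lies in $S_\phi$. Therefore
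$$W(\tT)\subset\Omega:=1-\delta+S_\phi .$$
Clearly also $W(T)\subset\Omega$.

For $0\ne b\in\C^m$, put $w=XV_mb\ne0$ and $q=H_mb=V_m^*w$. Then $q^*b=w^*\tT w\ne0$. So $q\ne0$, and $H_m$ is nonsingular. Moreover,
$$
\frac{q^*H_m^{-1}q}{\|q\|_2^2}=\frac{\|w\|_2^2}{\|q\|_2^2}\cdot\frac{w^*\tT w}{\|w\|_2^2}.
$$
The first factor is at least $1$, and $\Omega$ is closed under multiplication by such numbers. Hence $W(H_m^{-1})\subset\Omega$.

{\it Step 2: the residual gap.} Let $Y$ be any matrix with $W(Y)\subset\Omega$, and put $Y_0=Y-(1-\delta)I$. If $|\arg z|\le\pi/2-\phi$, the Hermitian part of $zY_0$ is positive semidefinite, so $\|e^{-zY_0}\|_2\le1$. For $\sigma>0$, Cauchy's estimate on the disc $|z-\sigma|\le\sigma\cos\phi$ gives $\|Y_0e^{-\sigma Y_0}\|_2\le1/(\sigma\cos\phi)$. Thus
\begin{equation}\label{smooth}
\|e^{-\sigma(Y-I)}\|_2\le e^{\delta\sigma},\qquad
\|Ye^{-\sigma(Y-I)}\|_2\le e^{\delta\sigma}\Big(1+\frac1{\sigma\cos\phi}\Big).
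\end{equation}
Taking $Y=H_m^{-1}$ and $\sigma=\tau$, and using (\ref{gapid}), proves (\ref{gapnew}). The eigenvalues of $H_m^{-1}$ have positive real parts, so (\ref{gapid}) also gives
$$
\int_0^\infty e^{-t/\gamma}\big(\gap\big)\,dt=RV_m\int_0^\infty H_m^{-1}e^{-\tau H_m^{-1}}\beta e_0\,d\tau=Rv .
$$
This proves (\ref{gaplow}).

{\it Step 3: the error.} By Duhamel's formula,
$$
e^{-tA}-e^{-\tau(\tT-I)}=\int_0^\tau e^{-(\tau-\sigma)(T-I)}\,\Delta\,e^{-\sigma(\tT-I)}\,d\sigma .
$$
Write $\Delta=T(T^{-1}\Delta)$ for $\sigma\le\tau/2$, and $\Delta=R\tT$ for $\sigma>\tau/2$. By (\ref{smooth}) for $T$ and $\tT$, the norm of the integral is at most
$$
2\omega e^{\delta\tau}\int_{\tau/2}^\tau\Big(1+\frac1{\sigma\cos\phi}\Big)d\sigma\le\omega e^{\delta\tau}\Big(\tau+\frac2{\cos\phi}\Big).
$$

The rest is the standard Arnoldi argument \cite{Saad}. If $\deg\chi\le m-1$, then $\chi(X)v=\beta V_m\chi(H_m)e_0$. With $\psi(z)=e^{-\tau(z-1)}-\chi(1/z)$, it follows that
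$$
e^{-\tau(\tT-I)}v-f_m(t)=\psi(\tT)v-\beta V_m\psi(H_m^{-1})e_0 .
$$
The Crouzeix--Palencia theorem \cite{CP} states that $\|\psi(Y)\|_2\le(1+\sqrt2)\max_{W(Y)}|\psi|$ for every square matrix $Y$ and every $\psi$ analytic near $W(Y)$. By Step 1, the last vector has norm at most $2(1+\sqrt2)\beta\sup_\Omega|\psi|$. The substitution $z=(1-\delta)(1+\lambda)$, $\lambda\in S_\phi$, shows that $\inf_\chi\sup_\Omega|\psi|=e^{\delta\tau}E_{m-1}((1-\delta)\tau,\phi)$. Adding the two estimates proves (\ref{errnew}).
\end{proof}

\begin{Cor}\label{cor:stop}
Let $A$ be a Toeplitz matrix satisfying {\rm(\ref{sector})}, and let $\theta<\phi<\pi/2$.
\begin{itemize}
\item[\rm(i)] Let $t>0$, and suppose that $\rho\ge\min\{\rho_1,\rho_2\}$ satisfies
\begin{equation}\label{stop}
\rho\le\min\Big\{\frac{\sin(\phi-\theta)}{4\ell\max\{1,\tau\}},\ \ \frac{tol}{2\beta}\Big(\frac1\gamma+\frac1{t\cos\phi}\Big)^{-1}\Big\}.
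\end{equation}
Then, at every step $m$, we have $\|\gap\|_2\le tol$, and the first term on the right of {\rm(\ref{errnew})} is at most $2t\cdot tol$.
\item[\rm(ii)] Let $n\ge3$. For all sufficiently small $\eta>0$ there are $\tx,\ty$ with $\|r\|_2+\|s\|_2=\eta$ and a unit vector $v$ such that, at every step $m$,
$$\sup_{t>0}\|\gap\|_2\ge\frac{\mu_2(T)\,\eta}{4\gamma}.$$
\end{itemize}
\end{Cor}

\begin{proof}
(i) Since $\ell\ge3$, we have $\rho\le\frac1{12}$, $\omega\le\frac{12}{11}\rho$, and $\delta\max\{1,\tau\}\le\frac3{11}$. So $\delta<1$ and $e^{\delta\tau}<\frac43$. Substitute these in Theorem \ref{thm:exp}.

(ii) Apply Theorem \ref{thm:sharp}(a), keeping exact whichever of $x,y$ has the larger norm $\|\cdot\|_\TT$. Then $\rho_2/\eta\to\mu_2(T)$ as $\eta\to0$. For small $\eta$, Theorem \ref{thm:exp} applies and $\|R\|_2\ge\mu_2(T)\eta/4$. In (\ref{gaplow}), take a unit vector with $\|Rv\|_2=\|R\|_2$.
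\end{proof}

\begin{rem}
By (ii), a tolerance on $\|r\|_2+\|s\|_2$ that controls the gap for all $v$ and $t$ must contain the factor $1/\mu_2(T)$ when $tol$ is small. This lower bound concerns the supremum over $t$. We do not claim it at a prescribed time for every $A$, although it holds in that form in Example 3 below.
\end{rem}

Given $\theta$, the test (\ref{stop}) is inexpensive. Once the residuals are known, $\rho_1$ costs $O(n)$ operations. By Bernstein's inequality $\|a'\|_\TT\le(n-1)\|a\|_\TT$, the norm $\|a\|_\TT$ is at most twice the maximum of $|a(z)|$ over the $8n$-th roots of unity. Two FFTs therefore give a number $\widehat\rho_2\in[\rho_2,2\rho_2]$.

\begin{algorithm}
{\bf A certified inexact shift-and-invert Arnoldi algorithm for sectorial Toeplitz matrices}\\
{\bf Step 1.} Choose $\gamma>0$, $tol>0$ and $\phi\in(\theta,\pi/2)$.\\
{\bf Step 2.} Apply any convergent solver to (\ref{systems}) until $\txi\ne0$ and $\rho=\min\{\rho_1,\widehat\rho_2\}$ satisfies (\ref{stop}).\\
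{\bf Step 3.} Run the Arnoldi process (\ref{arnoldi}), applying $X$ by FFTs, until $\|r^{\rm comp}(t)\|_2\le tol$. Return $f_m(t)$.
\end{algorithm}

Step 2 terminates because $\xi_0\ne0$, and Step 3 terminates because $z_m=0$ for some $m\le n$. The output satisfies $\|r^{\rm real}(t)\|_2\le2\,tol$ and the error bound (\ref{errnew}).

\section{Examples}

The following comparisons are analytic; we report no floating-point experiments. The symbol $\asymp$ means equality up to positive factors independent of $n$.

\medskip
{\bf Example 1.} This example shows that Theorem \ref{thm:fwd} improves the order in $n$, even for well-conditioned matrices. Let $n-1$ be a power of two. The Rudin--Shapiro polynomial $\chi$ has $n-1$ coefficients $\pm1$ and satisfies $\|\chi\|_\TT\le\sqrt{2(n-1)}$ \cite{Rudin}. Put
$$x(z)=1+\frac{z\chi(z)}{\sqrt{8(n-1)}},$$
so that $|x(z)-1|\le\frac12$ for $|z|\le1$. Let $T$ be the Toeplitz matrix with symbol $|x(z)|^{-2}$. It is real symmetric, with spectrum in $[\frac49,4]$. The function $x(z)/|x(z)|^2=1/\overline{x(z)}$ has constant term $1$ and no positive frequencies. Hence $Tx=e_0$, $y=Jx$, and
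$$
\xi_0=1,\qquad\|x\|_1=1+\sqrt{(n-1)/8},\qquad\|x\|_2^2=\tfrac98,\qquad\|x\|_\TT\le\tfrac32 .
$$
Under (\ref{hyp}) we have $\teps\le\eps\|x\|_1$ to first order. The first-order bounds on $\|T^{-1}-X\|_2$ then have the following sizes.
\begin{center}
\begin{tabular}{lcc}
\hline
Information on $\tx,\ty$ & Earlier bound & Bound (\ref{fwd})\\\hline
(\ref{hyp}) and $\teps\le\eps$ & $n\eps$ \ \cite{FWW} & $\sqrt n\,\eps$\\
(\ref{hyp}) only & $n^{3/2}\eps$ \ \cite{FWW} & $\sqrt n\,\eps$\\
relative 2-norm errors $\eps$ & $n\eps$ \ \cite{GH} & $\sqrt n\,\eps$\\\hline
\end{tabular}
\end{center}
The last row uses the bound $4n\eps\|x\|_2\|y\|_2/|\xi_0|$ of \cite{GH}, in the form quoted in \cite{FWW}.

\medskip
{\bf Example 2.} This example shows the gain for a stiff problem. Let $A=(n+1)^2\,{\rm tridiag}(-1,2,-1)$ and $\gamma=t=1$. We may take $\theta=0$ and $\phi=\pi/4$. If $2\sinh(h/2)=1/(n+1)$, then
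$$
x_k=\frac{\sinh((n-k)h)}{(n+1)^2\sinh((n+1)h)},\qquad y=Jx .
$$
Thus $\xi_0\asymp n^{-2}$, $\|x\|_1\asymp n^{-1}$ and $\mu_1\asymp n$, while $\|T\|_2\asymp n^2$ and $\|T^{-1}\|_1\asymp1$.

Suppose $\|r\|_1,\|s\|_1\le\eta$. By Remark \ref{rem:compare} this guarantees only $\eps\asymp n\eta$, so the right side of (\ref{old2}) is of order
$$n^3\sqrt m\,\|H_m^{-1}\|_2\|u_m(1)\|_2\,\eta .$$
On the other hand, $|\txi-\xi_0|=|x^{\rm T}r|\le\xi_0\eta$ and $\|\tx\|_1,\|\ty\|_1=O(n^{-1}+\eta)$. If $\eta\,n\ln n$ is below a small absolute constant, then $\rho_1=O(n\eta)$ and $\delta<1$. Theorem \ref{thm:exp} bounds the gap, and the first term of the error bound, by $O(n\beta\eta)$ for all $m$.

\medskip
{\bf Example 3.} This example shows that the rule (\ref{old3}) can fail even when $\kappa_1^{GSF}(T)=1$. Let $A=0$, so that $T=I$ and $\mu_2=\sqrt n$. Take
$$
\tx=e_0+\frac{\eta}{\sqrt{n-1}}[0,1,\ldots,1]^{\rm T},\qquad\ty=e_{n-1},\qquad v=\frac1{\sqrt n}[1,\ldots,1]^{\rm T}.
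$$
Then $\|r\|_2=\eta$ and $s=0$, and $X$ is the lower triangular Toeplitz matrix with first column $\tx$. A direct summation gives $\|Rv\|_2=\eta\sqrt{(2n-1)/6}$. Fix $n$, $m$, $\gamma$ and $t$, and let $\eta\to0$. Since $H_m=I+O(\eta)$, identity (\ref{gapid}) gives
$$\gap=\gamma^{-1}Rv+O(\eta^2).$$
The rule (\ref{old3}) accepts $\eta=\gamma\cdot tol/(6\sqrt m)$. For this value,
$$
\lim_{tol\to0}\frac{\|\gap\|_2}{tol}=\sqrt{\frac{2n-1}{216\,m}},
$$
which is unbounded in $n$ for fixed $m$.

\section{Conclusion}

The residual of the Gohberg--Semencul inverse is controlled by the two computed solutions and their residuals, with no further factor $\|T\|$ or $\|T^{-1}\|$. For every Toeplitz matrix of order at least three to which the formula applies, $\mu_1$ and $\mu_2$ give the worst-case first-order amplification within factors $2$ and $\pi$. For sectorial $A$, the test (\ref{stop}) can be checked before the Arnoldi process starts, and it controls the effect of the inexact solves on both the residual and the error at every step. We have not treated rounding errors, and we do not know whether the logarithm in Lemma \ref{lem:form} is needed for Toeplitz matrices.

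\begin{thebibliography}{99}
{\small
\bibitem{BGH} M. Botchev, V. Grimm, and M. Hochbruck. Residual, restarting, and Richardson iteration for the matrix exponential. SIAM Journal on Scientific Computing 2013; {\bf 35}: A1376--A1397.

\bibitem{CP} M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. SIAM Journal on Matrix Analysis and Applications 2017; {\bf 38}: 649--655.

\bibitem{FWW} T. Feng, G. Wu, and Y. Wei. Inexact shift-and-invert Arnoldi for Toeplitz matrix exponential. arXiv:1503.04886, 2015.

\bibitem{GS} I. Gohberg and A. Semencul. On the inversion of finite Toeplitz matrices and their continuous analogs. Matematicheskie Issledovaniya 1972; {\bf 7}(2): 201--233.

\bibitem{GH} M. Gutknecht and M. Hochbruck. The stability of inversion formulas for Toeplitz matrices. Linear Algebra and its Applications 1995; {\bf 223/224}: 307--324.

\bibitem{Heinig} G. Heinig. Stability of Toeplitz matrix inversion formulas. Contemporary Mathematics 2001; {\bf 281}: 101--116.

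\bibitem{HR} G. Heinig and K. Rost. {\it Algebraic Methods for Toeplitz-like Matrices and Operators}. Birkh\"auser: Basel, 1984.

\bibitem{LPS} S. Lee, H. Pang, and H. Sun. Shift-invert Arnoldi approximation to the Toeplitz matrix exponential. SIAM Journal on Scientific Computing 2010; {\bf 32}: 774--792.

\bibitem{McI} A. McIntosh. On the comparability of $A^{1/2}$ and $A^{*1/2}$. Proceedings of the American Mathematical Society 1972; {\bf 32}: 430--434.

\bibitem{MN} I. Moret and P. Novati. RD-rational approximations of the matrix exponential. BIT 2004; {\bf 44}: 595--615.

\bibitem{Pan} V. Pan. {\it Structured Matrices and Polynomials: Unified Superfast Algorithms}. Birkh\"auser: Boston, 2001.

\bibitem{PS} S. Pozza and V. Simoncini. Inexact Arnoldi residual estimates and decay properties for functions of non-Hermitian matrices. arXiv:1605.01595, 2016.

\bibitem{Rudin} W. Rudin. Some theorems on Fourier coefficients. Proceedings of the American Mathematical Society 1959; {\bf 10}: 855--859.

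\bibitem{Saad} Y. Saad. Analysis of some Krylov subspace approximations to the matrix exponential operator. SIAM Journal on Numerical Analysis 1992; {\bf 29}: 209--228.

\bibitem{Trench} W. Trench. An algorithm for the inversion of finite Toeplitz matrices. Journal of the Society for Industrial and Applied Mathematics 1964; {\bf 12}: 515--522.

\bibitem{EH} J. van den Eshof and M. Hochbruck. Preconditioning Lanczos approximations to the matrix exponential. SIAM Journal on Scientific Computing 2006; {\bf 27}: 1438--1457.

\bibitem{WNCL} Y. Wen, M. Ng, W. Ching, and H. Liu. A note on the stability of Toeplitz matrix inversion formulas. Applied Mathematics Letters 2004; {\bf 17}: 903--907.

\bibitem{XW} P. Xie and Y. Wei. The stability of formulae of the Gohberg--Semencul--Trench type for Moore--Penrose and group inverses of Toeplitz matrices. Linear Algebra and its Applications 2016; {\bf 498}: 117--135.

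\bibitem{XZ} F. Xue and T. Zhang. Convergence of repeated-pole rational approximation of the exponential on infinite sectors. arXiv:2610.09251, 2026.
}
\end{thebibliography}
\end{document}
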